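# A Constant Exchange Ratio Does Not Imply a Constant Kullback Divergence in the Exchange Monte Carlo Method

Claude

*Autonomous unpublished manuscript*

***Abstract*— The temperatures of the exchange Monte Carlo method are chosen by equalizing either the symmetrized Kullback divergence or the average exchange ratio. Nagata and Watanabe showed that, for analytic energies at low temperature, both rules give a geometric progression. We study how far this agreement extends. For any energy, convergence of the divergence between temperatures $t$ and $ct$ to a positive number forces the exchange ratio to converge. We prove that the converse is false for every $c>1$. In each dimension $d\ge2$ there is a convex $C^{d-1}$ energy, with flat prior, whose exchange ratio is exactly constant in $t$ while its divergence oscillates periodically in $\log t$. We also locate the failure among state densities whose logarithmic slope is arbitrarily close to that of $s^{\lambda-1}$. It occurs at $\lambda=1$, along an infinite sequence decreasing to $1$, and at no other exponent.**

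## I. INTRODUCTION

The exchange Monte Carlo (MC) method, or parallel tempering, runs Markov chains at several temperatures and lets neighboring chains trade their states [6][7]. Its cost depends on the spacing of the temperatures. One design rule equalizes the symmetrized Kullback divergence between neighbors [8]. Another equalizes the average exchange ratio, which can be read directly from a simulation [1][15].

Nagata and Watanabe [11][12] computed both quantities for analytic energies in the low temperature limit. Each depends only on the ratio of the two temperatures and on one exponent $\lambda$. They concluded that a constant divergence brings a constant exchange ratio, and that the temperatures then form a geometric progression. The corresponding formula for systems of constant heat capacity is the incomplete beta function law [9][14].

These works start from a state density that is asymptotically a power law, up to logarithms. It is natural to ask whether a constant exchange ratio itself forces this form, so that the two rules would select a geometric progression for exactly the same energies. Related rigidity theorems suggest that it does. The gamma law is characterized by the independence of a sum and a ratio [10], and by the scaling of a single quantile along an exponential family [13]. Mercerian theorems deduce regular variation from the convergence of ratios involving linear transforms [2, Ch. 5]. The exchange ratio is a quotient of two quadratic forms in the state density, so these theorems do not apply, and we know of no earlier answer.

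In this paper, we construct counterexamples for every temperature ratio. We then show that, close to a power law, counterexamples exist only at the exponent $1$ and along a sequence of exponents decreasing to $1$. The construction follows the classical scheme of Hopf bifurcation [4], and the rigidity proof uses Wiener's lemma, as is usual in Tauberian theory. The main work is to locate the zeros of one Mellin transform.

Chapter II recalls the method, and Chapter III formulates the design problem. Chapter IV contains the theorems and their proofs. Chapters V and VI give the discussion and the conclusion.

## II. EXCHANGE MONTE CARLO METHOD

Let $H(w)\ge0$ be a measurable energy on $R^d$, and let $\varphi(w)$ be a prior density, possibly improper. We assume that the essential infimum of $H$ under $\varphi$ is $0$, and that $Z(t)$ below is finite for all $t>0$. Put

$$p(w|t)=\frac{e^{-tH(w)}\varphi(w)}{Z(t)},\qquad Z(t)=\int e^{-tH(w)}\varphi(w)dw .$$

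As in [11], we call $t$ the temperature, although it is physically an inverse temperature. The factor $n$ of [11] is absorbed into $t$, so the low temperature limit is $t\to\infty$.

Given $t_1<\dots<t_K$, the method samples from $\prod_kp(w_k|t_k)$ by alternating two operations:

1) Each $w_k$ is moved by a Markov kernel that preserves $p(\cdot|t_k)$.
2) The states $w_k$ and $w_{k+1}$ are traded with probability
$$u=\min\{1,\exp((t_{k+1}-t_k)(H(w_{k+1})-H(w_k)))\}.$$

## III. DESIGN OF EXCHANGE MONTE CARLO METHOD

Let $U(t)=-Z'(t)/Z(t)$ be the mean energy. For $t<t'$, let $s_1$ and $s_2$ be the energies of independent samples from $p(\cdot|t)$ and $p(\cdot|t')$. The symmetrized Kullback divergence $I$ and the average exchange ratio $J=E[u]$ are, as in [11],

$$I(t,t')=(t'-t)(U(t)-U(t')),\tag{1}$$

$$J(t,t')=2P(s_1<s_2)+P(s_1=s_2).\tag{2}$$

Both depend only on the image of $\varphi(w)dw$ under $H$. The density of this image, when it exists, is the state density $V(s)$.

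Fix a ratio $c>1$ for the rest of the paper. Put $b_0=1/(1+c)$, let $\chi$ be the indicator of $(0,b_0)$, and define

$$W_\lambda(b)=(b(1-b))^{\lambda-1},\qquad q_\lambda=\frac{\int_0^1\chi W_\lambda\,db}{\int_0^1W_\lambda\,db}<\frac12 .$$

In the analytic setting of [11], $V(s)$ is asymptotic to a multiple of $s^{\lambda-1}(-\log s)^{m-1}$ as $s\to0$. Then

$$I(t,ct)\to\lambda\frac{(c-1)^2}{c},\qquad J(t,ct)\to2q_\lambda .\tag{3}$$

The second limit is the incomplete beta function law, and Theorem 2 of [11] gives its first order in $c-1$.

To study the converse near this case, we say that $(H,\varphi)$ is *$\delta$-close to the exponent $\lambda$* if the image measure has a density $V$ on some interval $[0,s_0)$, positive and $C^1$ on $(0,s_0)$, with

$$\left|1+\frac{sV'(s)}{V(s)}-\lambda\right|\le\delta\qquad(0<s<s_0).$$

For example, $s^{\lambda-1}(-\log s)^{m-1}$ satisfies this for every $\delta>0$.

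We call $\lambda>0$ *exceptional* if, for every $\delta>0$, there is a pair $\delta$-close to $\lambda$ for which $J(t,ct)$ converges as $t\to\infty$ and $I(t,ct)$ does not.

## IV. MAIN RESULT

We begin with the direction that needs no regularity. Its proof is a routine argument of regular variation.

**Theorem 1:** If $I(t,ct)\to a\in(0,\infty)$ as $t\to\infty$, then Eq.(3) holds with $\lambda=ac/(c-1)^2$.

(proof) Since $U(t)\to0$, summing Eq.(1) gives

$$tU(t)=\frac1{c-1}\sum_{k\ge0}c^{-k}I(c^kt,c^{k+1}t).\tag{4}$$

Hence $tU(t)\to\lambda$, and $Z((1+x)t)/Z(t)\to(1+x)^{-\lambda}$ for $x\ge0$. Thus $tH$ under $p(\cdot|t)$ converges in law to a gamma variable of shape $\lambda$. If $G_1,G_2$ are independent copies of it, Eq.(2) gives $J(t,ct)\to2P(cG_1<G_2)=2q_\lambda$. (Q.E.D)

For the converse, write $V(s)=s^{\lambda-1}g(\log s)$ on $(0,\infty)$, where $g$ is continuous and $0<g(\tau)\le Ce^{\lambda|\tau|/2}$. The substitution $s_1=sb$, $s_2=s(1-b)/c$ gives, for any number $q$,

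$$\frac{J(t,ct)}2-q=\frac1{cZ(t)Z(ct)}\int_0^\infty se^{-ts}\int_0^1(\chi(b)-q)V(sb)V\Big(\frac{s(1-b)}c\Big)db\,ds .$$

By uniqueness of the Laplace transform, $J(t,ct)=2q$ for all $t$ if and only if

$$\int_0^1(\chi(b)-q)W_\lambda(b)\,g(\tau+\log b)\,g\Big(\tau+\log\frac{1-b}c\Big)db=0\quad\text{for all }\tau.\tag{5}$$

The linearization of Eq.(5) at $g=1$, $q=q_\lambda$ multiplies $e^{z\tau}$ by

$$M(\lambda,z)=\int_0^1(\chi(b)-q_\lambda)W_\lambda(b)\Big\{b^z+\Big(\frac{1-b}c\Big)^z\Big\}db .\tag{6}$$

Note that $M(\lambda,0)=0$. Put

$$B_x(z)=\int_0^xb^zW_\lambda(b)db,\qquad B(z)=B_1(z)=\frac{\Gamma(\lambda)\Gamma(\lambda+z)}{\Gamma(2\lambda+z)}.$$

Since $1-b_0=cb_0$,

$$M=\{(1-q_\lambda)c^{-z}-q_\lambda\}B(z)-\{c^{-z}B_{cb_0}(z)-B_{b_0}(z)\}.\tag{7}$$

The second brace equals $b_0^zN(z)$, where

$$N(z)=\int_0^1x^{z+\lambda-1}A(x)dx,\qquad A(x)=b_0^\lambda\{c^\lambda(1-cb_0x)^{\lambda-1}-(1-b_0x)^{\lambda-1}\}.$$

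Here $A(1)=b_0^{2\lambda-1}c^{\lambda-1}(c-1)\ne0$. The Taylor coefficients $a_k$ of $A$ decay geometrically, and $N(z)=\sum_ka_k/(z+\lambda+k)$. This continues $M$ meromorphically in $z$.

In the sector $|\arg z|\le3\pi/4$, the series gives $N(z)=A(1)z^{-1}(1+O(1/|z|))$, and Stirling's formula gives $B(z)=\Gamma(\lambda)z^{-\lambda}(1+O(1/|z|))$. Therefore, for large $z$ in this sector,

$$M=b_0^zN(z)\{z^{1-\lambda}F(\lambda,z)e^{E(\lambda,z)}-1\},\qquad E=O(1/|z|),\tag{8}$$

where

$$F(\lambda,z)=\frac{\Gamma(\lambda)}{A(1)}e^{\alpha z}(1-q_\lambda-q_\lambda c^z),\qquad\alpha=\log\Big(1+\frac1c\Big).$$

The function $E$ is holomorphic, and the estimates are locally uniform in $\mathrm{Re}\,\lambda>0$. At $\lambda=1$ we have exactly

$$F(1,z)=e^{\alpha z}\frac{c-c^z}{c-1},\qquad M(1,z)=\frac{(c-1)b_0^{z+1}}{1+z}\{F(1,z)-1\}.\tag{9}$$

**Theorem 2:** For every $c>1$ there are numbers $\lambda_\nu>1$ with $\lambda_\nu\to1$ and the following property. For each $\nu$ and each $\delta>0$, there is a state density $V(s)=s^{\lambda-1}g(\log s)$ on $(0,\infty)$ that is $\delta$-close to $\lambda_\nu$, with $g$ positive, periodic and real analytic, such that:

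1) $J(t,ct)$ has the same value for all $t>0$.
2) $I(t,ct)$ is a nonconstant periodic function of $\log t$. Moreover, $I(t,ct)\ne I(ct,c^2t)$ outside a discrete subset of $(0,\infty)$.

If $d\ge2$ and $\lambda_\nu<d/(d-1)$, then $V$ can be taken to be the state density of a convex $C^{d-1}$ energy on $R^d$ with $\varphi=1$.

(proof) *Step 1: imaginary zeros of $M$.* Write $F(1,i\omega)=e^{X(\omega)+iY(\omega)}$ with $X,Y$ real analytic and $Y(0)=0$. Put $T=2\pi/\log c$. Then

$$X(\omega)=\log\frac{|c-c^{i\omega}|}{c-1}\ge0,\qquad Y(\omega+T)=Y(\omega)+\alpha T .$$

Differentiation gives $Y'=S(X)$, where

$$S(x)=\alpha+\frac{\log c}2\Big(1-\frac{c+1}{c-1}e^{-2x}\Big),\qquad S'>0 .$$

At the minimum of $X$, the value of $Y'$ is

$$S(0)=\alpha-\frac{\log c}{c-1}<0,$$

because $\alpha<1/c<\log c/(c-1)$. At the maximum of $X$, it is $\alpha+\log c/(c+1)>0$. These are the only critical points of $X$. Hence $Y'$ and $Y''=S'(X)X'$ have no common zero.

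Let $\omega_0=\sup\{\omega:Y(\omega)<0\}$. The function $Y$ passes from negative to positive at $\omega_0$, so its zero there has odd order. The order is at most two, so $Y'(\omega_0)>0$. With $x_0=X(\omega_0)$, we obtain $S(x_0)>0$ and thus $x_0>0$.

For real $\lambda$ near $1$ and large $\omega$, write Eq.(8) as $M(\lambda,i\omega)=b_0^{i\omega}N(i\omega)(e^\Psi-1)$, where

$$\Psi=i\alpha\omega+\log\frac{\Gamma(\lambda)(1-q_\lambda-q_\lambda c^{i\omega})}{A(1)}-(\lambda-1)\log(i\omega)+E(\lambda,i\omega)$$

with principal logarithms. By Cauchy's estimates, the first derivatives of $E$ are $O(1/\omega)$. Hence, as $\lambda\to1$ and $\omega\to\infty$ independently,

$$\begin{aligned}\Psi&=X(\omega)+iY(\omega)-(\lambda-1)\log\omega+o(1),\\ \partial_\omega\Psi&=X'(\omega)+iY'(\omega)+o(1),\\ \partial_\lambda\Psi&=-\log\omega+O(1).\end{aligned}\tag{10}$$

By Dirichlet's approximation theorem, there are integers $k_\nu\to\infty$ and $l_\nu$ with $\alpha Tk_\nu-2\pi l_\nu\to0$. Uniformly on compact sets of $(x,\xi)$,

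$$\Psi\Big(1+\frac x{\log(k_\nu T)},\,k_\nu T+\xi\Big)-2\pi il_\nu\to X(\xi)-x+iY(\xi).$$

The limit vanishes at $(x_0,\omega_0)$, with Jacobian $-Y'(\omega_0)\ne0$. By stability of the winding number, the left side has a zero $(x_\nu,\xi_\nu)$ for large $\nu$, and these zeros can be chosen to tend to $(x_0,\omega_0)$. Put

$$\lambda_\nu=1+\frac{x_\nu}{\log(k_\nu T)}.$$

Then $\lambda_\nu>1$, $\lambda_\nu\to1$, and $M(\lambda_\nu,i(k_\nu T+\xi_\nu))=0$.

*Step 2: the highest zero is nondegenerate.* For fixed $\nu$, $\mathrm{Re}\,\Psi(\lambda_\nu,\omega)\to-\infty$ as $\omega\to\infty$. So there is a largest real $\omega_\nu$ with $M(\lambda_\nu,i\omega_\nu)=0$, and $\omega_\nu\ge k_\nu T+\xi_\nu$. Since $\mathrm{Re}\,\Psi=0$ there, Eq.(10) gives

$$X(\omega_\nu)=(\lambda_\nu-1)\log\omega_\nu+o(1)\ge x_0-o(1).$$

It follows that $Y'(\omega_\nu)\ge S(x_0)-o(1)$. The Jacobian of $\Psi$ with respect to $(\lambda,\omega)$ at this point is

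$$-(Y'(\omega_\nu)+o(1))\log\omega_\nu+O(1).$$

After discarding finitely many $\nu$, this is nonzero. Also $X(\omega_\nu)>0$, that is, $c^{i\omega_\nu}\ne1$.

Fix $\nu$. On every sufficiently small closed disc $D$ centered at $(\lambda_\nu,\omega_\nu)$, we have $\lambda>1$ and $c^{i\omega}\ne1$, and $M(\lambda,i\omega)$ has winding number $\pm1$ along $\partial D$. Moreover,

$$|M(\lambda,ik\omega)|\ge\frac1{C|k|}\qquad\text{on }D\text{ for all integers }|k|\ge2.\tag{11}$$

For large $|k|$ this follows from Eq.(8) and $\lambda>1$. For the remaining $k$ it follows from the maximality of $\omega_\nu$ and continuity. Constants in Step 3 may depend on $D$.

*Step 3: an exact solution of Eq.(5).* We seek

$$g(\tau)=1+\sum_{j\ne0}h_je^{ij\omega\tau},\qquad h_{-j}=\overline{h_j},$$

with small norm $\|h\|=\sum_j|j|e^{|j|}|h_j|$. Define

$$\mu_1(j,l)=\int_0^1W_\lambda(b)\,b^{ij\omega}\Big(\frac{1-b}c\Big)^{il\omega}db,$$

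and let $\mu_0(j,l)$ be the same integral over $(0,b_0)$. Integrate by parts once, taking the primitive of the power with the larger frequency. The derivative of the other power is integrable because $\lambda>1$. This gives

$$|\mu_0(j,l)|+|\mu_1(j,l)|\le C\,\frac{1+\min(|j|,|l|)}{1+\max(|j|,|l|)}.\tag{12}$$

The constant Fourier coefficient in Eq.(5) vanishes if we choose the real number

$$q=\frac{\mu_0(0,0)+\sum_j|h_j|^2\mu_0(j,-j)}{\mu_1(0,0)+\sum_j|h_j|^2\mu_1(j,-j)}=q_\lambda+O(\|h\|^2).$$

For $k\ne0$, the $k$-th coefficient is $M(\lambda,ik\omega)h_k+R_k(h)$, where

$$R_k(h)=(q_\lambda-q)\{\mu_1(k,0)+\mu_1(0,k)\}h_k+\sum_{\substack{j+l=k\\ j,l\ne0}}\{\mu_0(j,l)-q\mu_1(j,l)\}h_jh_l .$$

By Eq.(12), the first brace is $O(1/|k|)$. The second brace multiplied by $(j+l)^2$ is $O(|j||l|)$. Hence $R_k(0)=0$ and, for small $h,h'$,

$$\sum_{k\ne0}k^2e^{|k|}|R_k(h)-R_k(h')|\le C(\|h\|+\|h'\|)\|h-h'\|.\tag{13}$$

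Set $h_{\pm1}=\varepsilon>0$, and consider the equations

$$h_k=-\frac{R_k(h)}{M(\lambda,ik\omega)}\qquad(|k|\ge2).$$

By Eq.(11) and (13), for small $\varepsilon$ the right side is a contraction of the ball of radius $\varepsilon$ in the variables $(h_k)_{|k|\ge2}$, uniformly on $D$. For fixed $h$ it is continuous in $(\lambda,\omega)$, by dominated convergence. Its fixed point is therefore continuous on $D$ and satisfies $|R_1(h)|\le C\varepsilon^2$.

The remaining equation, for $k=1$, is

$$M(\lambda,i\omega)+R_1(h)/\varepsilon=0 .$$

The second term is continuous and uniformly $O(\varepsilon)$. For small $\varepsilon$, the left side thus has winding number $\pm1$ along $\partial D$, and it vanishes somewhere in $D$. The equation for $k=-1$ is its conjugate. So Eq.(5) holds, which proves assertion 1.

The function $g$ is real analytic, and $g-1$ and each of its derivatives are $O(\varepsilon)$. Taking first $D$ and then $\varepsilon$ small makes $g$ positive and $|\lambda+g'/g-\lambda_\nu|\le\delta$.

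*Step 4: the divergence.* Termwise integration gives $Z(t)=t^{-\lambda}G(\log t)$ with

$$G(\tau)=\Gamma(\lambda)+\sum_{j\ne0}h_j\Gamma(\lambda+ij\omega)e^{-ij\omega\tau}.$$

Since $h_1\ne0$, the least period of $G$ is $2\pi/\omega$. The function $\log G$ is bounded, so it has the same periods as its derivative, which is $\lambda-tU(t)$. By Eq.(1) and (4), $tU(t)$ and $I(t,ct)$ have the same periods in $\log t$.

Thus $I(t,ct)$ has least period $2\pi/\omega$ in $\log t$. Since $c^{i\omega}\ne1$, the number $\log c$ is not a period. Assertion 2 follows by analyticity.

*Step 5: the energy.* Let $v_d$ be the volume of the unit ball. Define the radial function $H$ by

$$v_d|w|^d=\int_0^{H(w)}V(s)ds .$$

Its state density under $\varphi=1$ is $V$. The right side is $H^\lambda$ times a positive periodic function of $\log H$, and it has positive derivative in $H$. Inverting, we find

$$H(w)=|w|^\gamma f(\log|w|),\qquad\gamma=d/\lambda,$$

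where $f$ is positive, smooth and periodic, and $f'/f$ and $f''/f$ are $O(\varepsilon)$.

For small $D$ we have $\gamma>d-1\ge1$. The derivatives of $H$ of order $j$ are $O(|w|^{\gamma-j})$, so $H$ is $C^{d-1}$. Its radial profile is increasing, with second derivative

$$|w|^{\gamma-2}\{\gamma(\gamma-1)f+(2\gamma-1)f'+f''\}.$$

This is positive for small $\varepsilon$, so $H$ is convex. (Q.E.D)

If the flat prior is replaced by the uniform distribution on the unit ball, $I$ and $J$ change by exponentially small amounts as $t\to\infty$. The converse of Theorem 1 therefore fails for proper priors as well.

Next, we show that this behavior is confined to a thin set of exponents.

**Theorem 3:** For every $c>1$, the exceptional exponents are $1$ and the terms of an infinite sequence decreasing to $1$. For every other $\lambda>0$, there is $\delta>0$ with the following property. If $(H,\varphi)$ is $\delta$-close to $\lambda$ and $J(t,ct)$ converges as $t\to\infty$, then Eq.(3) holds with some exponent $\lambda'$ in place of $\lambda$.

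(proof) Each $\lambda_\nu$ of Theorem 2 is exceptional, and hence so is their limit $1$. Call $\lambda$ *resonant* if $M(\lambda,i\omega)=0$ for some real $\omega\ne0$. Steps 1–3 show that the resonant exponents form a bounded subset of $[1,\infty)$ that can accumulate only at $1$. Steps 4 and 5 prove the stated property for every nonresonant $\lambda\ne1$. These facts determine the form of the exceptional set. At any remaining nonexceptional exponent, the property follows from the definition and Theorem 1, since closeness with $\delta<\lambda$ keeps $tU(t)$ bounded and away from $0$ for large $t$.

*Step 1: no $\lambda<1$ is resonant.* For $0<\lambda<1$ and $0<b<x<1$, the beta integral gives

$$\int_b^x\frac{(y-b)^{\lambda-1}(x-y)^{-\lambda}}{1-y}dy=\frac\pi{\sin\pi\lambda}(1-b)^{\lambda-1}(1-x)^{-\lambda}.$$

This is the identity behind the Dynkin–Lamperti overshoot law [2, §8.6]. Put

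$$\rho_x(y)=\frac{\sin\pi\lambda}\pi\,\frac{(1-x)^\lambda y^{2\lambda-1}}{(x-y)^\lambda(1-y)}.$$

The identity says that $W_\lambda(b)=\int_b^xW_\lambda(b/y)\rho_x(y)dy/y$. Hence $B_x(z)=B(z)\int_0^xy^z\rho_x(y)dy$, and Eq.(7) becomes

$$\frac{M(\lambda,z)}{B(z)}=(1-q_\lambda)c^{-z}-q_\lambda-\int_0^{b_0}y^z\rho(y)dy,\tag{14}$$

where

$$\rho(y)=c\rho_{cb_0}(cy)-\rho_{b_0}(y)=\frac{\sin\pi\lambda}\pi\,\frac{(cb_0)^\lambda y^{2\lambda-1}}{(b_0-y)^\lambda}\Big(\frac1{1-cy}-\frac1{1-y}\Big)>0 .$$

Setting $z=0$ shows that $\int\rho=1-2q_\lambda$. For $z=i\omega\ne0$, the integral in Eq.(14) has modulus strictly below $1-2q_\lambda$, while $|(1-q_\lambda)c^{-z}-q_\lambda|\ge1-2q_\lambda$. So $M(\lambda,i\omega)\ne0$.

*Step 2: no large $\lambda$ is resonant.* Draw $b$ with density proportional to $\chi W_\lambda$. Let $r_\lambda$ be the density of the variable that equals $\lambda\log(b/b_0)$ or $\lambda\log((1-b)/(cb_0))$, each with probability $1/2$. Let $\hat r_\lambda$ be its characteristic function. With $\xi=\omega/\lambda$, Eq.(6) reads

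$$\frac{M(\lambda,i\omega)}{q_\lambda B(0)}=2b_0^{i\omega}\hat r_\lambda(\xi)-(1+c^{-i\omega})\frac{B(i\omega)}{B(0)}.\tag{15}$$

On the two half lines, $r_\lambda(y)$ is proportional to

$$e^y\{1+(1-e^{y/\lambda})/c\}^{\lambda-1}\quad(y<0),\qquad e^y\{1-c(e^{y/\lambda}-1)\}_+^{\lambda-1}\quad(y>0).$$

As $\lambda\to\infty$, these functions converge to $e^{(c-1)y/c}$ and $e^{-(c-1)y}$, together with their first derivatives. The functions and derivatives have a common exponentially decaying bound. Integration by parts shows that $(1+|\xi|)|\hat r_\lambda(\xi)-\hat r(\xi)|\to0$ uniformly, where

$$2\hat r(\xi)=\frac{c-1}{c-1+ic\xi}+\frac{c-1}{c-1-i\xi}.$$

This function has positive real part, and $|\xi\hat r(\xi)|$ has a positive limit at infinity. So $(1+|\xi|)|\hat r_\lambda(\xi)|$ is bounded below for large $\lambda$. The second moments of $r_\lambda$ are bounded, so also $|\hat r_\lambda(\xi)|\ge1-O(\xi^2)$. Together these give

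$$|\hat r_\lambda(\xi)|\ge\frac1{1+C\xi^2},$$

with $C$ independent of large $\lambda$.

On the other hand, the product formula for the gamma function gives

$$\Big|\frac{B(i\omega)}{B(0)}\Big|^2=\prod_{j\ge0}\frac{1+\omega^2/(2\lambda+j)^2}{1+\omega^2/(\lambda+j)^2}\le\Big(1+\frac{\xi^2}4\Big)^{-\lfloor\lambda\rfloor}.$$

Here the numerator of index $j$ was compared with the denominator of index $j+\lfloor\lambda\rfloor$. For $\lambda\ge2$ it follows that $|B(i\omega)/B(0)|\le(1+\lfloor\lambda\rfloor\xi^2/8)^{-1}$. Hence, for large $\lambda$ and every $\omega\ne0$, the first term in Eq.(15) has larger modulus than the second.

*Step 3: resonant exponents do not accumulate in $(1,\infty)$.* The function

$$\widetilde M(\lambda,z)=\frac{M(\lambda,z)}{z\,\Gamma(\lambda+z)}$$

is holomorphic for $\mathrm{Re}\,\lambda>0$ and all $z$. It does not vanish at $z=0$ for real $\lambda$, because

$$\frac{\partial_zM(\lambda,0)}{B(0)}=\frac{dq_\lambda}{d\lambda}=\mathrm{Cov}\big(\chi(b),\log(b(1-b))\big)<0.\tag{16}$$

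The covariance is taken under the law proportional to $W_\lambda$. It is negative because $\chi(b)+\chi(1-b)$ is a nonconstant decreasing function of $b(1-b)$.

Let $\mathcal Z$ be the set of $(\lambda,z)$ with $\widetilde M(\lambda,z)=\widetilde M(\lambda,-z)=0$. Every resonant exponent lies under a point of $\mathcal Z$. For real $\lambda$, the fiber of $\mathcal Z$ is invariant under $z\mapsto-z$ and $z\mapsto\bar z$.

We first bound the fibers. Suppose that $\lambda\in[1,L]$, $(\lambda,z)\in\mathcal Z$, $\mathrm{Re}\,z\ge0$, and $|z|$ is large. Eq.(8) gives $|F(\lambda,z)|\le2|z|^{\lambda-1}$, so $\mathrm{Re}\,z=O(\log|z|)$. Then Eq.(8) also applies at $-z$, and gives

$$|z|^{\lambda-1}\le2|F(\lambda,-z)|\le Ce^{-\alpha\mathrm{Re}\,z}.$$

Consequently all points of $\mathcal Z$ over $[1,L]$ satisfy

$$|\mathrm{Re}\,z|\le C_L,\qquad|z|^{\lambda-1}\le C_L.\tag{17}$$

We use two standard facts about analytic sets [3]. First, $\mathcal Z$ is the union of a locally finite set and a closed complex curve $\mathcal Z_1$, possibly empty. Second, near a point with real $\lambda$, the curve is the zero set of a monic polynomial in $z$ with coefficients holomorphic in $\lambda$. This is Weierstrass preparation, which applies since $\widetilde M(\lambda,\cdot)\not\equiv0$. In particular, such a point persists under small changes of $\lambda$.

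By Eq.(17), it suffices to show that $\mathcal Z_1$ has no point over $(1,\infty)$. Suppose that it has one. The set of $\lambda>1$ lying under $\mathcal Z_1$ is open by persistence and relatively closed by Eq.(17), so it is all of $(1,\infty)$. For the same two reasons,

$$y(\lambda)=\max\{|\mathrm{Im}\,z|:(\lambda,z)\in\mathcal Z_1\}$$

is continuous on $(1,\infty)$.

Suppose first that $y$ is bounded on $(1,2]$. Then $\mathcal Z_1$ contains a point $(1,z_1)$, with $z_1\ne0$. The number $z_1$ is not an integer of modulus at least $2$, since $F(1,x)\le0$ for real $x\ge1$. So Eq.(9) gives $F(1,z_1)=F(1,-z_1)=1$. Multiplying these equations gives $c^{z_1}+c^{-z_1}=2$. Hence $c^{z_1}=e^{\alpha z_1}=1$, and $z_1$ is imaginary. It is a simple zero, because $\partial_zF(1,z_1)=S(0)\ne0$.

For $\lambda$ slightly below $1$, the function $M(\lambda,\cdot)$ therefore has exactly one zero $z$ near $z_1$. By persistence, $(\lambda,z)\in\mathcal Z_1$. Then $-\bar z$ is also a zero near $z_1$, so $z=-\bar z$. This contradicts Step 1.

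Suppose next that $y$ is unbounded on $(1,2]$. By continuity and symmetry, every large $\eta$ is the imaginary part of some $z$ with $(\lambda,z)\in\mathcal Z$ and $\lambda\in(1,2]$. By Eq.(17), $\mathrm{Re}\,z$ and $|z|^{\lambda-1}$ stay bounded, and $\lambda\to1$ as $\eta\to\infty$. Eq.(8) gives $F(1,\pm z)=|z|^{\lambda-1}+o(1)$, so along these points

$$F(1,z)-F(1,-z)\to0 .$$

The left side is a sum of four exponentials with distinct real exponents and nonzero coefficients. A subsequence of its translates by $ik$, $k=1,2,\dots$, converges locally uniformly to another sum of this kind. The limit has a zero with $|\mathrm{Re}\,z|\le C_2$ at every height in $[0,1]$. This is impossible for a nonzero entire function.

*Step 4: a linear estimate.* Let $\lambda\ne1$ be nonresonant. For a Lipschitz function $h$ on $R$, put

$$[h]=\sup_{|\tau-\tau'|\le1}|h(\tau)-h(\tau')|,$$

$$\mathcal L_\lambda h(\tau)=\int_0^1(\chi-q_\lambda)W_\lambda\Big\{h(\tau+\log b)+h\Big(\tau+\log\frac{1-b}c\Big)\Big\}db .$$

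We claim that, uniformly for $\lambda'$ near $\lambda$,

$$[h]\le C\big(\|\mathcal L_{\lambda'}h\|_\infty+\|(\mathcal L_{\lambda'}h)'\|_\infty\big).\tag{18}$$

Let $\mathcal A$ be the Banach algebra of transforms $\int e^{zx}\sigma(dx)$, $z\in iR$, of finite complex measures, with the total variation norm. Such an element acts on $L^\infty$ by $f\mapsto\int f(\cdot+x)\sigma(dx)$. Let $\mathcal A_0$ be the ideal of transforms of integrable functions.

Wiener's lemma [5] states that, if $f\in\mathcal A_0$ and $1+f$ has no zero, then $1+f$ is invertible in $\mathcal A$. So an element without zeros is invertible whenever it differs from an invertible element by a member of $\mathcal A_0$. Also, if $\sigma$ has mass zero and a finite first moment, its transform divided by $z$ is the transform of $x\mapsto\sigma((x,\infty))$, and lies in $\mathcal A_0$.

We show that

$$K(z)=\frac z{(1+z)^2M(\lambda,z)}\in\mathcal A .$$

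By nonresonance and Eq.(16), $M/z$ has no zero on $iR$.

If $\lambda>1$, Eq.(6) shows that $M$ is the transform of an integrable function that has one jump, of size $A(1)$ at $\log b_0$. Elsewhere this function is absolutely continuous with integrable derivative. Thus

$$(1+z)^2M/z\in-A(1)b_0^z+\mathcal A_0,$$

and this element is invertible.

If $\lambda<1$, Eq.(14) gives

$$\frac{(1+z)M}{zB}\in(1-q_\lambda)c^{-z}-q_\lambda+\mathcal A_0 .$$

The element $(1-q_\lambda)c^{-z}-q_\lambda$ is invertible by a geometric series, so the left side is invertible. Moreover $(\lambda+z)/(1+z)\in\mathcal A$, and

$$\frac1{(\lambda+z)B(z)}=\frac{\sin\pi\lambda}\pi\int_0^1x^{z+2\lambda-1}(1-x)^{-\lambda}dx\in\mathcal A .$$

Multiplying the inverse by these two elements gives $K$.

In both cases the elements used depend continuously on $\lambda$ in norm, by dominated convergence. Inversion is continuous, so $\|K\|$ stays bounded for nearby exponents.

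Finally, for $0\le x\le1$,

$$\frac{e^{xz}-1}z=\frac{(e^{xz}-1)(1+z)}z\cdot K(z)\cdot\frac{(1+z)M}z .$$

Apply both sides to $h'\in L^\infty$. The left side gives $h(\cdot+x)-h$. The last factor on the right gives $\mathcal Lh+(\mathcal Lh)'$, and the first factor has norm at most $3$. This proves Eq.(18).

*Step 5: the converse.* Let $\lambda$ be as in Step 4. Suppose that $(H,\varphi)$ is $\delta$-close to $\lambda$ and that $J(t,ct)\to2q$. Below, $C$ depends only on $\lambda$ and $c$, and $\delta$ is small.

Take any sequence $t_k\to\infty$. On $(0,s_0t_k)$ we have

$$\frac{V(s/t_k)}{V(1/t_k)}=s^{\lambda-1}e^{f_k(\log s)},$$

where $f_k$ is $\delta$-Lipschitz and $f_k(0)=0$. Along a subsequence, $f_k\to f$ locally uniformly. Put $V_\infty(s)=s^{\lambda-1}e^{f(\log s)}$.

For fixed $t>0$, the law of $t_kH$ under $p(\cdot|tt_k)$ converges, with its mean, to the law proportional to $e^{-ts}V_\infty(s)$. Indeed, dominated convergence applies on $\{H<s_0\}$. The contribution of $\{H\ge s_0\}$ is exponentially small, whereas $V(1/t_k)$ is at least a power of $1/t_k$.

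Hence $V_\infty$ has exchange ratio $2q$ at every $t$, and Eq.(5) holds with $g=e^f$. Taking $\tau=0$ there gives $|q-q_\lambda|\le C\delta$. By Eq.(16), there is a unique $\lambda'$ with $q_{\lambda'}=q$, and $|\lambda'-\lambda|\le C\delta$.

Write $V_\infty(s)=s^{\lambda'-1}e^{h(\log s)}$, where $h$ is $\delta'$-Lipschitz with $\delta'\le C\delta$. Put

$$\Delta=h(\tau+\log b)+h\Big(\tau+\log\frac{1-b}c\Big)-2h(\tau).$$

Since $\int(\chi-q)W_{\lambda'}db=0$, Eq.(5) becomes

$$\mathcal L_{\lambda'}h(\tau)=-\int_0^1(\chi-q)W_{\lambda'}\,(e^\Delta-1-\Delta)\,db .$$

Let $\ell(b)=2+|\log b|+|\log((1-b)/c)|$. Then $|\Delta|\le[h]\ell\le\delta'\ell$, and $\Delta$ is $4\delta'$-Lipschitz in $\tau$. So both $|e^\Delta-1-\Delta|$ and its Lipschitz constant in $\tau$ are at most $4\delta'[h]\ell^2e^{\delta'\ell}$. The integral of $\ell^2e^{\delta'\ell}W_{\lambda'}$ is bounded for small $\delta$. By Eq.(18),

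$$[h]\le C\delta[h].$$

For small $\delta$ this forces $[h]=0$. Thus $V_\infty(s)=s^{\lambda'-1}$, and $t_kU(t_k)\to\lambda'$ along the subsequence. Since $\lambda'$ depends only on $q$, we conclude that $tU(t)\to\lambda'$. Eq.(1) now gives Eq.(3) with exponent $\lambda'$. (Q.E.D)

## V. DISCUSSION

For a fixed ratio $c>1$, the theorems give the following picture.

1) A positive finite limit of the divergence determines the limit of the exchange ratio for every energy.
2) An exactly constant exchange ratio does not force the divergence to converge, even for a convex energy of any prescribed finite smoothness, in a suitable dimension.
3) Arbitrarily close to a power law, this failure occurs only at the exponent $1$ and along a sequence decreasing to $1$.

Two points deserve comment.

Firstly, we explain why the exponent $1$ is special. By Eq.(14), for $\lambda<1$ the linearized equation expresses one value of a smoothed perturbation as an average of its other values. The averaging measure has a continuous part, and this excludes oscillation. At $\lambda=1$ that part collapses to an atom, and the zeros of $M$ satisfy

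$$c^{1-z}=1+(c-1)(1+c)^{-z}.$$

This has imaginary solutions whenever $c^z=(1+c)^z=1$. For example, if $c$ is the golden ratio, then $z=2\pi i/\log c$ is a solution. For general $c$, the factor $z^{1-\lambda}$ in Eq.(8) and Diophantine approximation produce imaginary zeros just above $\lambda=1$.

Secondly, we consider what the examples mean for the design of the method. Each has the same function $J(t,ct)$ as some pure power law. Exact knowledge of the exchange ratio at ratio $c$, at all temperatures, therefore cannot certify that the divergence is equalized. With the uniform prior on the ball, the zeta function $\int H^z\varphi\,dw$ of an example has nonreal poles at $-\lambda\pm i\omega$, which the analytic setting of [11] excludes.

The oscillation we construct is very small, since its first harmonic carries the factor $\varepsilon\Gamma(\lambda+i\omega)$. The examples rule out an exact equivalence of the two design rules. They do not show a large loss of efficiency.

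## VI. CONCLUSION

We examined how far the relation of Nagata and Watanabe extends beyond analytic energies. The implication from the symmetrized Kullback divergence to the exchange ratio needs no regularity. Its converse fails for every temperature ratio, and near power laws it fails precisely at $1$ and along a sequence of exponents decreasing to $1$.

Theorem 3 is local. It remains open whether a limiting exchange ratio in $(2/(1+c),1)$, the range corresponding to $\lambda<1$, forces the divergence to converge without any closeness assumption. We also do not know whether a counterexample can have a $C^\infty$ energy and a smooth prior.
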